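# Bounded-Distortion Feature Matching: A Short Proof by Counting Angles

Claude

*Autonomous unpublished manuscript*

We revisit the main theorem of Lipman, Yagev, Poranne, Jacobs and Basri on their feature matching algorithm, which optimizes over piecewise affine maps of a convex polygon with affine boundary values. The theorem says that the energy never increases and that the output is either constant or a bijection of bounded conformal distortion. It also says that, when the last stage runs indefinitely with a fixed positive smoothing parameter, the energy tends to a critical value on a convex set of bounded-distortion maps. We derive all three claims from one identity between angles and one standard inequality. The proof is self-contained and uses no mapping degree, open mapping lemma or constraint qualification. The convex set it provides is a limit of the algorithm's own constraint sets.

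Additional Key Words and Phrases: bounded distortion, piecewise affine bijections, reweighted least squares

## 1. INTRODUCTION

Candidate matches between two images can be filtered by asking which of them agree with a single well-behaved deformation. Lipman et al. [2014] do this with mesh deformations of conformal distortion at most $K$. They minimize a robust matching energy by solving a sequence of weighted least-squares problems, each over a convex set chosen around the current map. Their Theorem 1 guarantees descent, convergence of the energy to a critical value on a convex set, and bijectivity of any nonconstant output.

The existing proof has an analytic half, a four-part study of a two-variable surrogate of the energy, and a topological half, which is delegated to [Lipman 2012] and developed fully in [Lipman 2014]. The topological half is the deeper one. It counts the preimages of a generic point by a degree, and then reaches the remaining points by proving that the map is open.

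We count the preimages of every point directly, weighting each by an angle. Suppose $\Phi$ is a mesh map of a convex polygon $\Omega$ that has positive determinant on each face and equals an affine map $A$ on $\partial\Omega$. Let $\mu(x)$ be the total angle that the images of the faces containing $x$ occupy at $\Phi(x)$. Cancelling interior edges gives, for every $y$ in the plane,

$$\sum_{x\in\Phi^{-1}(y)}\mu(x)=\text{the angle that }A(\Omega)\text{ occupies at }y. \tag{1}$$

The right side is at most $2\pi$, and one interior preimage already contributes that much. Injectivity follows.

Injectivity in turn gives the compactness needed in the analytic half. What remains is a single inequality for one step of the algorithm. Evaluated at the current map it gives descent, and in the limit it gives criticality.

## 2. PREVIOUS WORK

The only earlier proof of the whole theorem that we know is the original one. Its two halves have separate histories.

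### 2.1 Injectivity of mesh maps.

The closest result is [Lipman 2014, Theorem 1]: a nondegenerate, orientation-preserving simplicial map is a bijection onto a polytope if it is a bijection between the boundaries. That theorem holds in every dimension and is more general than we need. We keep its idea of summing over faces. Related counting arguments appear in proofs of Tutte's embedding theorem [Gortler et al. 2006].

The weights in Eq. (1) are also borrowed. Additivity of the angle that a polygon occupies at a point underlies a proof of Pick's theorem [Varberg 1985]. Up to a factor $2\pi$, this angle is the principal-value winding number studied by Hungerbühler and Wasem [2019]. Our contribution is to use these weights to remove genericity and openness from the injectivity proof.

### 2.2 Reweighting over a fixed convex set.

Lipman et al. model their analysis on [Bissantz et al. 2009]. Galun et al. [2015] treat an epipolar variant in which the feasible set is convex. Deriving the weights from a tangent to a concave function is standard, as is deducing stationarity from a quadratic upper bound; see [Mairal 2013; Sun et al. 2017]. Our Lemma 4 is an instance of these ideas, and we claim no novelty for it.

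### 2.3 Moving convex sets.

General results on successive inner approximations, such as [Beck et al. 2010], obtain Karush–Kuhn–Tucker points under regularity assumptions. The theorem considered here makes no such assumption. We work with the inner limit of a sequence of sets [Rockafellar and Wets 1998, Chapter 4], of which only the definition is needed.

## 3. APPROACH

Identify the plane with $\mathbb C$. Fix a triangulation of a convex polygon $\Omega$ with nondegenerate faces $f_j$. Let $\mathbf p_1,\dots,\mathbf p_N$, $N\ge2$, be distinct vertices, with targets $\mathbf q_1,\dots,\mathbf q_N\in\mathbb C$.

Let $X$ be the finite-dimensional real vector space of continuous maps $\Omega\to\mathbb C$ that are affine on each face and agree on $\partial\Omega$ with some affine map. In [Lipman et al. 2014] the boundary consists of extra vertices placed around the data, and this boundary condition is their Eq. (15).

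### 3.1 The mapping spaces

On $f_j$ write $\Phi(z)=a_jz+b_j\bar z+t_j$. The coefficients are linear in $\Phi$. The determinant is $|a_j|^2-|b_j|^2$, and when it is positive the conformal distortion (the ratio of the singular values) is $(|a_j|+|b_j|)/(|a_j|-|b_j|)$. For $K\ge1$ put

$$\kappa=\frac{K-1}{K+1},\qquad \nu(b)=\sqrt2\,\max\{|\operatorname{Re}b|,|\operatorname{Im}b|\}\ \ge\ |b|,$$

and, for a vector of angles $\theta=(\theta_j)$, define

$$\begin{aligned}
\mathcal C_\theta&=\{\Phi\in X:\ \nu(b_j)\le\kappa\operatorname{Re}(e^{-i\theta_j}a_j)\text{ for all }j\},\\
\mathcal F&=\{\Phi\in X:\ \nu(b_j)\le\kappa|a_j|\text{ for all }j\}.
\end{aligned}\tag{2}$$

The matrix of $z\mapsto b\bar z$ has entries $\pm\operatorname{Re}b$ and $\operatorname{Im}b$, and the trace of $z\mapsto az$ is $2\operatorname{Re}a$. Thus $\mathcal C_\theta$ is exactly the space given by Eqs. (12), (14) and (15) of [Lipman et al. 2014].

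Both sets in Eq. (2) are closed cones, and $\mathcal C_\theta$ is convex. Let $\theta(\Phi)=(\arg a_j)_j$, with any angle allowed where $a_j=0$. Since $\operatorname{Re}(e^{-i\theta}a)\le|a|$, with equality at $\theta=\arg a$,

$$\mathcal C_\theta\subset\mathcal F\ \text{ for all }\theta,\qquad \Phi\in\mathcal C_{\theta(\Phi)}\ \text{ for all }\Phi\in\mathcal F. \tag{3}$$

### 3.2 The iteration and its guarantee

Fix $0<p\le2$. For $\delta>0$ the energy is

$$E_\delta(\Phi)=\sum_{k=1}^N\big(|\Phi(\mathbf p_k)-\mathbf q_k|^2+\delta\big)^{p/2}.$$

As in the original paper, a point $\Phi^*$ of a convex set $\mathcal D$ is *critical on* $\mathcal D$ if $\langle\nabla E_\delta(\Phi^*),\Psi-\Phi^*\rangle\ge0$ for all $\Psi\in\mathcal D$.

> **Algorithm 1** (the iteration of Lipman et al.)
>
> **Input:** $\Phi_0\in\mathcal F$ and positive numbers $\delta_0\ge\delta_1\ge\cdots$, which may be chosen during the run.
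>
> **For** $m=0,1,2,\dots$:
>
> 1. Put $\mathcal C_m=\mathcal C_{\theta(\Phi_m)}$.
> 2. Put $w_k=(|\Phi_m(\mathbf p_k)-\mathbf q_k|^2+\delta_m)^{p/2-1}$.
> 3. Let $\Phi_{m+1}$ be any minimizer over $\mathcal C_m$ of $Q_m(\Phi)=\frac p2\sum_k w_k|\Phi(\mathbf p_k)-\mathbf q_k|^2$.

Lipman et al. start from the identity and work in stages, halving $\delta$ between stages until $\delta\le\delta_{\min}$. A convergence claim needs an infinite sequence, so, like the original proof, we read it as concerning a last stage that is not cut off. Earlier stages may end by any rule. Write $e_m=E_{\delta_m}(\Phi_m)$.

**THEOREM 1.** *In the setting above, every step of Algorithm 1 has a solution, and the following hold.*

*(a) $e_{m+1}\le e_m$ at every step.*

*(b) Every iterate, and every cluster point of the iterates, is either constant or an orientation-preserving bijection of $\Omega$ onto a convex polygon, with conformal distortion at most $K$.*

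*(c) Suppose the run is infinite and $\delta_m=\delta$ for all large $m$. Then the iterates have a convergent subsequence. For any such subsequence $\Phi_m\to\Phi^*$, $m\in M$, the set*

$$\mathcal D=\Big\{\Psi\in X:\ \Psi=\lim_{m\in M}\Psi_m\ \text{ for some }\Psi_m\in\mathcal C_m\Big\}$$

*is a convex cone with $\Phi^*\in\mathcal D\subset\mathcal F$. The map $\Phi^*$ is critical for $E_\delta$ on $\mathcal D$, and the whole sequence $e_m$ converges to $E_\delta(\Phi^*)$.*

With the halving schedule and a final $\delta\le\delta_{\min}$, this gives every assertion of [Lipman et al. 2014, Theorem 1]. One may also run each earlier stage to its limit and restart from a cluster point, since that point lies in $\mathcal F$ and has the limiting energy. The Appendix contains the proof.

## 4. EVALUATION

### 4.1 Comparison to the earlier proof

*Bijectivity.* Even in the plane, the argument of [Lipman 2014] needs a count at generic points, local constancy of the degree, and a separate open mapping lemma. Eq. (1) replaces all three. It is a finite sum that holds on edges, at vertices and on the boundary alike.

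*Compactness.* The energy sees only the data points, and the original boundedness estimate does not cover the added boundary vertices. Here injectivity controls the whole map.

*Criticality.* The original proof follows the matrices and their rotation angles to the limit, shows that the limit map minimizes a limiting surrogate, and then compares two gradients. We pass to the limit in one inequality. The rotation angles need not converge, so a constant limit is not a special case.

### 4.2 The convex set

Nothing in this subsection is needed for Theorem 1.

The original theorem does not name its convex set. Its proof uses $\mathcal C_{\theta^*}$, where $\theta^*$ is a limit of the angle vectors. Part (iv) of that proof infers from convergence of the angles that every member of $\mathcal C_{\theta^*}$ is a limit of members of the $\mathcal C_m$. In our notation, it asserts that $\mathcal C_{\theta^*}=\mathcal D$. Whenever that step is valid, the two proofs therefore give criticality on the same set.

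Convergence of the angles alone does not justify the step. Let $K>1$, give two adjacent faces the angles $\theta_1=-\theta_2=\pi/2+\eta$, and give all other faces angle $0$. For $\eta=0$ the identity lies in $\mathcal C_\theta$. For $0<\eta<\pi/2$, continuity across the common edge shows that every member of $\mathcal C_\theta$ satisfies

$$|a_1-a_2|=|b_1-b_2|\le\kappa\cos\eta\,\operatorname{Im}(a_1-a_2)-\kappa\sin\eta\,\operatorname{Re}(a_1+a_2).$$

Hence $\operatorname{Re}(a_1+a_2)\le0$, and such maps cannot approach the identity. We do not claim that these angles arise in a run. The step is in fact valid in the following cases.

**PROPOSITION 2.** *Assume the setting of Theorem 1(c).*

*(a) If $\theta(\Phi_m)\to\theta^*$ modulo $2\pi$ along $M$, and some map in $X$ satisfies all the inequalities defining $\mathcal C_{\theta^*}$ strictly, then $\mathcal D=\mathcal C_{\theta^*}$.*

*(b) For every $K$ outside a finite set that depends only on the triangulation, $\mathcal D=\mathcal C_{\theta(\Phi^*)}$ whenever $\Phi^*$ is nonconstant.*

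## 5. CONCLUSION

The guarantee for planar bounded-distortion matching follows from cancellation of interior edges and a tangent-line inequality. Weighting preimages by angles reduces the topological half to a finite sum, and that half then supplies compactness for the analytic one.

Like the original theorem, ours gives convergence of the energies and does not assert convergence of the whole sequence of maps. We also leave open whether an actual run can have $\mathcal D\ne\mathcal C_{\theta^*}$.

## APPENDIX

The geometric content of Theorem 1 does not involve the algorithm, and we state it separately.

**THEOREM 3.** *Every nonconstant $\Phi\in\mathcal F$ is a bijection of $\Omega$ onto a convex polygon, with positive determinant and conformal distortion at most $K$ on every face.*

We first deduce Theorem 1 from this and from Lemma 4 below. Write $\|\Phi\|^2=\sum_k|\Phi(\mathbf p_k)|^2$.

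**PROOF. (Theorem 1)** If $\Phi\in\mathcal F$ and $\|\Phi\|=0$, then $\Phi(\mathbf p_1)=\Phi(\mathbf p_2)=0$, so $\Phi=0$ by Theorem 3. Thus $\|\cdot\|$ has a positive minimum $c$ on the compact set $\{\Phi\in\mathcal F:\max_\Omega|\Phi|=1\}$, and $\|\Phi\|\ge c\max_\Omega|\Phi|$ on the cone $\mathcal F$. Consequently $Q_m$ and $E_\delta$ have compact sublevel sets in $\mathcal F$. In particular, every step has a solution.

By Eq. (3) the iterates lie in the closed set $\mathcal F$, so Theorem 3 gives (b).

Lemma 4 states that, with $L_m=\frac p2\delta_m^{p/2-1}$,

$$e_{m+1}-e_m\le\langle\nabla E_{\delta_m}(\Phi_m),\Psi-\Phi_m\rangle+L_m\|\Psi-\Phi_m\|^2\qquad\text{for all }\Psi\in\mathcal C_m. \tag{4}$$

By Eq. (3) we may take $\Psi=\Phi_m$, which gives (a).

For (c), the iterates eventually stay in one compact sublevel set of $E_\delta$, so a convergent subsequence exists. Given any such subsequence, the monotone sequence $e_m$ converges to $E_\delta(\Phi^*)$. The set $\mathcal D$ is a convex cone because each $\mathcal C_m$ is. It contains $\Phi^*$ because $\Phi_m\in\mathcal C_m$, and it lies in $\mathcal F$ because $\mathcal F$ is closed.

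Given $\Psi=\lim_{m\in M}\Psi_m\in\mathcal D$, insert $\Psi_m$ in Eq. (4) and take the limit. With $L=\frac p2\delta^{p/2-1}$,

$$0\le\langle\nabla E_\delta(\Phi^*),\Psi-\Phi^*\rangle+L\|\Psi-\Phi^*\|^2 .$$

Replace $\Psi$ by $\Phi^*+t(\Psi-\Phi^*)\in\mathcal D$, divide by $t$, and let $t\downarrow0$. This proves criticality. $\square$

**PROOF. (Theorem 3)** We show (i) that no face collapses, (ii) that the boundary map is invertible, and (iii) that Eq. (1) holds and forces bijectivity.

*Part (i).* Since $|b_j|\le\kappa|a_j|$ and $\kappa<1$, on each face $\Phi$ is either constant or has positive determinant and distortion at most $(1+\kappa)/(1-\kappa)=K$. If it is constant on one face, it collapses an edge of each adjacent face, and so is constant there too. Any two faces are joined by a chain of adjacent faces, so $\Phi$ would be constant. Hence all determinants are positive.

*Part (ii).* Orient the faces and $\partial\Omega$ counterclockwise. Each interior edge is traversed once in each direction. So for any function with $\omega(u,v)=-\omega(v,u)$, summing over directed mesh edges gives

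$$\sum_j\ \sum_{[u,v]\subset\partial f_j}\omega(\Phi(u),\Phi(v))=\sum_{[u,v]\subset\partial\Omega}\omega(\Phi(u),\Phi(v)). \tag{5}$$

Let $A$ be the affine map that equals $\Phi$ on $\partial\Omega$. With the signed area $\omega(u,v)=\frac12\operatorname{Im}(\bar uv)$, Eq. (5) reads $\sum_j\operatorname{area}\Phi(f_j)=\det A\cdot\operatorname{area}\Omega$. Therefore $\det A>0$, and $\Phi$ maps $\partial\Omega$ bijectively and counterclockwise onto the boundary of the convex polygon $A(\Omega)$.

*Part (iii).* Fix any $y\in\mathbb C$. Now let $\omega(u,v)=\operatorname{Arg}\frac{v-y}{u-y}\in(-\pi,\pi)$ if $u,v,y$ are not collinear, and $\omega(u,v)=0$ if they are. Summing $\omega$ counterclockwise around a convex polygon $P$, whose sides may be subdivided, gives the angle that $P$ occupies at $y$:

$$\alpha(P,y)=\begin{cases}2\pi,& y\in\operatorname{int}P,\\ \text{the interior angle of }P\text{ at }y\text{, in }(0,\pi],& y\in\partial P,\\ 0,& y\notin P.\end{cases}$$

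Eq. (5) becomes $\sum_j\alpha(\Phi(f_j),y)=\alpha(A(\Omega),y)$. Each face contains at most one preimage of $y$, and contributes zero if it contains none. Grouping the terms by preimage gives Eq. (1):

$$\sum_{x\in\Phi^{-1}(y)}\mu(x)=\alpha(A(\Omega),y),\qquad\text{where }\ \mu(x)=\sum_{f_j\ni x}\alpha(\Phi(f_j),\Phi(x))>0 .$$

The left side is positive exactly when $y\in\Phi(\Omega)$, and the right side exactly when $y\in A(\Omega)$. Hence $\Phi(\Omega)=A(\Omega)$.

Next, $\mu(x)\ge2\pi$ at every interior point $x$ of $\Omega$. Inside a face it equals $2\pi$, and inside an edge it equals $\pi+\pi$. At a vertex with neighbors $v_1,\dots,v_r,v_{r+1}=v_1$ in counterclockwise order, it is the sum of the positive arguments of the quotients $(\Phi(v_{l+1})-\Phi(x))/(\Phi(v_l)-\Phi(x))$. Their product is $1$, so the sum is a positive multiple of $2\pi$.

If $y$ had two preimages, at least one would be interior, because $\Phi$ is injective on $\partial\Omega$. The left side of Eq. (1) would then exceed $2\pi$, while the right side cannot. $\square$

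**LEMMA 4.** *Eq. (4) holds at every step of Algorithm 1.*

**PROOF.** The concave function $s\mapsto(s+\delta_m)^{p/2}$ lies below its tangent at $s=|\Phi_m(\mathbf p_k)-\mathbf q_k|^2$, and this tangent has slope $\frac p2w_k$. Using $\delta_{m+1}\le\delta_m$, then the tangent bound, then minimality of $\Phi_{m+1}$,

$$e_{m+1}-e_m\le E_{\delta_m}(\Phi_{m+1})-E_{\delta_m}(\Phi_m)\le Q_m(\Phi_{m+1})-Q_m(\Phi_m)\le Q_m(\Psi)-Q_m(\Phi_m).$$

With $V=\Psi-\Phi_m$, the last expression equals

$$p\sum_kw_k\operatorname{Re}\Big(\overline{(\Phi_m(\mathbf p_k)-\mathbf q_k)}\,V(\mathbf p_k)\Big)+\frac p2\sum_kw_k|V(\mathbf p_k)|^2 .$$

The first term is $\langle\nabla E_{\delta_m}(\Phi_m),V\rangle$. The second is at most $L_m\|V\|^2$, since $w_k\le\delta_m^{p/2-1}$. $\square$

This completes the proof of Theorem 1.

### Supplement to Section 4.2

Part (b) below adapts the idea of Bolte et al. [2018] that a semialgebraic system of constraints is degenerate at only finitely many levels. It uses two standard facts [Bochnak et al. 1998, Chapter 2]. A set defined from semialgebraic data by a first-order formula is semialgebraic, and a semialgebraic set is a finite union of connected smooth submanifolds.

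**PROOF. (Proposition 2)** (a) Continuity gives $\mathcal D\subset\mathcal C_{\theta^*}$. Conversely, let $\Psi\in\mathcal C_{\theta^*}$ and let $\Psi^\circ$ be strictly feasible. Each slack $\kappa\operatorname{Re}(e^{-i\theta_j}a_j)-\nu(b_j)$ is superadditive and positively homogeneous in the map. At $\theta=\theta(\Phi_m)$, for large $m\in M$, the slacks of $\Psi^\circ$ are at least some fixed $\gamma>0$, and those of $\Psi$ are at least $-\eta_m$, where $0\le\eta_m\to0$. So the maps $\Psi+(\eta_m/\gamma)\Psi^\circ$ lie in $\mathcal C_m$ and converge to $\Psi$.

(b) On the open subset of $X$ where all $a_j\ne0$, consider the smooth semialgebraic functions

$$g_{j,u}=\frac{\sqrt2\operatorname{Re}(\bar ub_j)}{|a_j|},\qquad u\in\{\pm1,\pm i\},$$

and their maximum $g=\max_j\nu(b_j)/|a_j|$. None of these depends on $K$. Call a map *stalled* if there is no direction in which all the functions attaining the maximum have negative derivative.

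The stalled maps with a given set of maximizing functions form a semialgebraic set, hence a finite union of connected smooth manifolds. On each manifold these functions coincide. Their common derivative along a tangent vector $V$ must vanish, since otherwise $V$ or $-V$ would lower them all. Thus $g$ is constant on each manifold, and takes only finitely many values at stalled maps. Exclude the $K$ for which $\kappa$ is such a value.

A nonconstant $\Phi^*\in\mathcal F$ has all $a_j\neq0$ by Theorem 3, so $\theta(\Phi_m)\to\theta^*=\theta(\Phi^*)$ along $M$. By (a) it suffices to find a map at which all the linear forms

$$\ell_{j,u}=\sqrt2\operatorname{Re}(\bar ub_j)-\kappa\operatorname{Re}(e^{-i\theta_j^*}a_j)$$

are negative. We have $\ell_{j,u}(\Phi^*)=|a_j(\Phi^*)|\,(g_{j,u}(\Phi^*)-\kappa)\le0$. If $g(\Phi^*)<\kappa$, take $\Phi^*$ itself. Otherwise $g(\Phi^*)=\kappa$, so $\Phi^*$ is not stalled, and some direction $V$ lowers all the maximizing functions. Whenever $\ell_{j,u}(\Phi^*)=0$, the quotient rule gives $\ell_{j,u}(V)=|a_j(\Phi^*)|\,\langle\nabla g_{j,u}(\Phi^*),V\rangle<0$. Then $\Phi^*+sV$ works for small $s>0$. $\square$
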